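# The Cost of Bounded Nesting in Monotone Expressions for Integer Programming Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Williams and Hooker showed by projection that the value function of an integer programme (IP) in $n$ variables is a minimum, over scenarios, of Gomory functions in which roundings are nested at most $n$ deep. We determine what a bound on nesting costs. We consider *monotone expressions*, which are built from constants, nonnegative linear combinations, roundings, maxima and minima, and we count a repeated subexpression once. For a knapsack problem with two variables and $O(L)$-bit data, every such expression of depth $k$ has at least $k(2^{L/k}-1)$ roundings, however many scenarios it uses. This bound is exact when $k$ divides $L$. Conversely, for fixed $n$, every IP with $m$ constraints and $L$-bit data has an expression of depth at most $k$ and length $(mL)^{O(1)}2^{O(L/k)}$ with a single scenario. For a family of IPs with coefficients $0,\pm1$, the least number of roundings at depth $k\le n$ is $n^{\Theta(n/k)}$. For Chvátal's triangle, the shortest expression of Williams–Hooker form and any fixed depth has length $2^{\Theta(\sqrt{L\log L})}$.

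*Keywords:* integer programming, value function, Gomory function, nesting depth, lower bounds

## 1. Introduction

We ask how short the value function of an IP can be when its roundings are not deeply nested. The question arises from the projection method of Williams and Hooker [18]. In the classical value function, the depth of nesting may grow with the coefficients even when there are only two variables. Projection reduces the depth to the number $n$ of variables. It does so by enumerating *scenarios*, or solutions of a system of congruences, whose number can be exponential in the number $L$ of bits in a coefficient. One might hope that a better choice of scenarios, or a more generous bound such as $2^n$ on the depth, would remove this growth.

We show that it cannot be removed while the multipliers remain nonnegative, as they are in both projection and cutting plane methods. For a two-variable knapsack problem, depth $k$ requires $k(2^{L/k}-1)$ distinct roundings. Maxima and minima may be used anywhere and without charge, so scenarios are of no help. A depth that depends only on $n$ therefore forces exponential length.

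We then show that in fixed dimension this example is the worst case, apart from the constant in the exponent and a polynomial factor. Every value function can be written with depth $k$ and length $2^{O(L/k)}$ times a polynomial, where repeated subexpressions are counted once. One scenario is enough. In the worst case, the depth needed for polynomial length is thus $\Theta(L/\log L)$.

The bound $n$ reappears when the coefficients are small. We construct IPs with coefficients $0,\pm1$ for which polynomially many roundings suffice at depth $n$, but not at any depth $o(n)$.

Finally, we examine the standard example of unbounded Chvátal rank. At any fixed depth, the shortest expression of the form produced by projection has length $2^{\Theta(\sqrt{L\log L})}$. Enumeration of residues can be greatly improved in this case, but not to polynomial length.

After reviewing earlier work, we define the expressions and prove the four results in the order just given. We close with their meaning for shadow prices.

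## 2. Previous Work

Blair and Jeroslow [4] proved that IP value functions are Gomory functions. The depth of their expressions corresponds to Chvátal rank, which is bounded in terms of the constraint matrix [7] but can be exponential in $L$ when $n=2$ [5, 17]. Anh-Nguyen, Huchette and Schaefer [2] use this description to approximate value functions by neural networks of size exponential in the rank.

Williams and Hooker [18] obtain depth $n$ by admitting additive constants and a minimum over scenarios. Basu, Martin, Ryan and Wang [3] show that disjunctions are unnecessary for describing projections. Eisenbrand and Rothvoss [10] and Ligthart [14] describe integer hulls and value functions on residue classes of the right-hand side. In fixed dimension, Kannan [12] and Eisenbrand and Shmonin [11] give polynomially many candidate solutions as rounded functions of the right-hand side, but with coefficients of both signs. We know of no earlier trade-off between depth and length for monotone value function expressions.

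Lower bounds for monotone real circuits [15] apply to our expressions when the number of inputs grows. They say nothing about a single right-hand side, because any nondecreasing function of one variable is a single gate in that model. Closer to our argument is the familiar method of counting the pieces of a neural network layer by layer. In particular, Kong, Chen, Langer and Schmidt-Hieber [13] obtain a product bound like ours for threshold networks. A threshold jumps once, however, whereas one rounding can jump at every integer, and we also allow unlimited maxima and minima. We overcome this by using the average slope studied in [16, 18].

Our general upper bound combines the cutting plane proofs of Cook, Coullard and Turán [6] with the width directions of [11, 12]. We add a search for the optimal value that can be carried out with nonnegative multipliers.

## 3. Monotone Expressions

We write the value function of an IP as
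$$v(b)=\min\{cx \mid Ax\ge b,\ x\in\mathbb Z^n\},\qquad b\in\mathbb Z^m, \tag{1}$$
where $A$ and $c$ are integral and any sign restrictions are rows of $A$. We assume that $c$ is a nonnegative combination of the rows, so that $v(b)$ is finite for every feasible $b$. Logarithms are to base 2, and $L\ge2$.

A *monotone expression* is a finite list of *nodes*, the last of which gives its value. Each node is one of the following:

1. a variable $b_i$;
2. a nonnegative rational combination of earlier nodes, plus a rational constant of either sign;
3. a *rounding* $\lceil f\rceil$ of an earlier node $f$;
4. the maximum or minimum of some earlier nodes.

A node may be used many times, just as a cut may be in a cutting plane proof. Every node is a nondecreasing function of $b$. The *level* of a node is the largest number of roundings in a chain that ends at it, where each node of a chain is an argument of the next. The *depth* of the expression is the largest level.

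A *Chvátal expression* is a monotone expression with no maxima or minima. A *scenario expression* has the form
$$\min_u\max_t F_{ut}(b),$$
where the *terms* $F_{ut}$ are Chvátal expressions. Its *length* is the number of terms plus the total number of roundings in them. Rounding $f$ up to a multiple of $M$ can be written $M\lceil f/M\rceil$, so the value function in [18] is a scenario expression of depth at most $n$.

Our lower bounds all come from one example. A demand $b$ is to be met by packs of $T$ units at price $p$ and single units at price 1, where $1\le p<T$ are integers:
$$\min\{px_1+x_2\mid Tx_1+x_2\ge b,\ \ x_1,x_2\ge0,\ \ x\in\mathbb Z^2\}. \tag{2}$$
Write $b=Ty+r$ with $y\ge0$ and $0\le r<T$. It is optimal to buy $y$ or $y+1$ packs, so
$$v(b)=py+\min\{r,p\}=\sum_{i=0}^{p-1}\left\lceil\frac{b-i}{T}\right\rceil. \tag{3}$$
Only one right-hand side varies here. A lower bound for (3) also applies when all of them vary, because the others can be set to zero.

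When $p=3$ and $T=10$, expression (3) has three roundings and depth 1. Nesting saves a rounding:
$$f_1=\left\lceil\frac{b-1}{10}\right\rceil,\qquad v(b)=f_1+\left\lceil\frac{b+6f_1}{8}\right\rceil. \tag{4}$$
The next section shows how far this saving can be taken.

## 4. Depth and the Number of Roundings

Consider a monotone expression in one variable $b$. Give each node $g$ a *slope* $\pi(g)\ge0$ by deleting all roundings and additive constants and evaluating $g$ at $b=1$. By induction, $g(b)-\pi(g)b$ is bounded for $b\ge0$.

An *interval* is a set $J=\{\alpha,\alpha+1,\dots,\beta\}$ of integers. Its *span* is $|J|=\beta-\alpha$, and the *rise* of $g$ on it is $g[J]=g(\beta)-g(\alpha)$. A rounding may rise faster than its slope suggests. The key observation is that removing just one of its jumps cancels the excess that it creates.

**Lemma 1.** *Suppose a monotone expression in one variable has depth at most $k$, with $s_j$ roundings at level $j$. There is a number $b_0$ such that every interval $I\subset[b_0,\infty)$ has a partition into at most $\prod_{j=1}^k(s_j+1)$ intervals $J$ for which:*

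*(a) $g[J]\le\pi(g)|I|$ for every node $g$ and every $J$;*

*(b) if the expression is a Chvátal expression, then $\sum_J g[J]\le\pi(g)|I|$ for every node $g$.*

*Proof.* Choose $b_0$ so that, for $b\ge b_0$, each maximum or minimum is attained by an argument that has the same slope as the node itself. This is possible because nodes with different slopes eventually separate.

We first note that (a) and (b) survive refinement of the partition, since all nodes are nondecreasing. Both pass from the arguments of a nonnegative combination to the combination. Property (a) also passes to a maximum or minimum $g$. For on $I$ we may discard the arguments whose slope is not $\pi(g)$, and the rise of $g$ is at most the largest rise of the remaining arguments.

The partition $\{I\}$ therefore serves for all nodes of level 0. Suppose we have a partition that serves for all nodes of level less than $j$. Let $J$ be one of its intervals, and let $g=\lceil f\rceil$ have level $j$. Then $g[J]<f[J]+1$. If $g$ is not constant on $J$, cut $J$ between two consecutive integers at which $g$ differs. This removes a jump of at least 1. In either case, the rises of $g$ on the resulting parts of $J$ add up to at most $f[J]$. Because $\pi(g)=\pi(f)$, the node $g$ now inherits (a) and (b) from $f$.

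Doing this for all roundings of level $j$ divides $J$ into at most $s_j+1$ intervals. The other nodes of level $j$ inherit the properties as noted above, and the lemma follows by induction. $\square$

We apply the lemma to a stretch of demands on which (3) rises by 1 at every step.

**Theorem 1.** *Let $v$ be the value function of (2).*

*(a) Suppose a monotone expression of depth at most $k$, with $s_j$ roundings at level $j$, differs from $v(b)$ by at most an integer $E\ge0$ for all large integers $b$. Then*
$$\prod_{j=1}^k(s_j+1)\ \ge\ \frac{\min\{p+1,\lceil T/p\rceil\}}{2E+1}.$$

*(b) If $\prod_{j=1}^k(s_j+1)=p+1$, then $v$ is given for all integers $b\ge0$ by a Chvátal expression of depth at most $k$ with $s_1+\dots+s_k$ roundings.*

*Proof.* (a) The expression $F$ must have slope $p/T$. Put $\lambda=\min\{p,\lceil T/p\rceil-1\}$, and apply Lemma 1 to $I=\{Ty,\dots,Ty+\lambda\}$ for large $y$. Each part $J$ has $F[J]\le\lambda p/T<1$. Since $\lambda\le p$, we also have $v[J]=|J|$. Thus $|J|<2E+1$, and $J$ has at most $2E+1$ points. The parts cover the $\lambda+1$ points of $I$, which gives the bound.

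(b) Put $e=T-p-1\ge0$, $R_j=\prod_{i\le j}(s_i+1)$ and $w_j=(p+1)/R_j$, with $R_0=1$. Generalising (4), let $f_0=0$ and
$$f_j=f_{j-1}+\sum_{i=1}^{s_j}\left\lceil\frac{b+ef_{j-1}-iw_j+1}{e+w_{j-1}}\right\rceil. \tag{5}$$
We claim that for $b=Ty+r$,
$$f_j=(R_j-1)y+D_j,\qquad\text{where } D_j=\min\{\lfloor r/w_j\rfloor,\ R_j-1\}. \tag{6}$$
This is clear for $j=0$. Assume it for $j-1$, and abbreviate $R_{j-1},w_{j-1},D_{j-1}$ to $R,w,D$. Since $T=e+Rw$,
$$b+ef_{j-1}=(e+w)(Ry+D)+\rho,\qquad \rho=r-wD.$$
Here $0\le\rho<e+w$, and $\rho<w$ unless $D=R-1$. The $i$th rounding in (5) is therefore $Ry+D+1$ if $\rho\ge iw_j$, and $Ry+D$ otherwise. Summing, we get
$$f_j=(R_j-1)y+(s_j+1)D+\min\{\lfloor\rho/w_j\rfloor,s_j\},$$
which is (6). As $R_k=p+1$ and $w_k=1$, we conclude that $f_k=v$. $\square$

The inequality of the arithmetic and geometric means gives $\sum_j(s_j+1)\ge k\prod_j(s_j+1)^{1/k}$. Taking $E=0$, we have the following.

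**Corollary 1.** *Let $p=2^L-1$ and $T=4^L$. Every monotone expression of depth at most $k$ for the value function of (2) has at least $k(2^{L/k}-1)$ roundings. When $k$ divides $L$, a Chvátal expression attains this number.*

Thus $L$ roundings suffice when they are fully nested, while the depth 2 guaranteed by projection requires at least $2^{L/2+1}-2$.

The restriction to nonnegative multipliers is essential, since
$$v(b)=\min\{\,b-(T-p)\lfloor b/T\rfloor,\ p\lceil b/T\rceil\,\}.$$
At any fixed depth, one negative multiplier can therefore save exponentially many roundings.

## 5. A Value Function of Prescribed Depth

The recursion (5) finds $v(b)$ one digit at a time. We now do the same for any IP in a fixed number of variables.

The idea can be seen in (2). For $b\ge0$ we have $v(b)\le z$ exactly when some integer $x_1$ satisfies $px_1\le z$ and $(T-p)x_1\ge b-z$. This is the condition $H(b,-z)\le0$, where
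$$H(b,\zeta)=p\left\lceil\frac{b+\zeta}{T-p}\right\rceil+\zeta. \tag{7}$$
We would like to search for the smallest $z$ that passes this test. The obstacle is that the current estimate $z$ enters with a negative sign. We remove it by the usual device of moving integers inside a rounding.

**Lemma 2.** *Let $F(b,t)$ be formed like a Chvátal expression with $s$ roundings and depth $d$, except that the variable $t$ may have negative coefficients. For all sufficiently small rational $\epsilon>0$, the function $t+\lceil\epsilon F(b,t)\rceil$ is given for integer $t$ by a Chvátal expression in $(b,t)$ with at most $s+1$ roundings and depth at most $d+1$.*

*Proof.* We replace each node $g$ in turn by $g+C_gt$, for a suitable integer $C_g\ge0$. For a variable, take $C_g=0$. For $g=\lceil f\rceil$, take $C_g=C_f$ and use $\lceil f\rceil+C_ft=\lceil f+C_ft\rceil$. For $g=\sum_i\mu_if_i+\alpha t+\gamma$ with $\mu_i\ge0$, we have
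$$g+C_gt=\sum_i\mu_i(f_i+C_{f_i}t)+\Big(C_g+\alpha-\sum_i\mu_iC_{f_i}\Big)t+\gamma,$$
and we take the least $C_g\ge0$ that makes the last coefficient of $t$ nonnegative. Finally,
$$t+\lceil\epsilon F\rceil=\lceil\epsilon(F+C_Ft)+(1-\epsilon C_F)t\rceil,$$
which has the required form when $\epsilon C_F\le1$. $\square$

Now let $H(b,\zeta)$ be a Chvátal expression. Deleting its roundings leaves an affine function, in which $\zeta$ has some coefficient $\beta\ge0$. If $\beta=0$, then $H$ does not depend on $\zeta$, because nonnegative multipliers cannot cancel. If $\beta>0$, there are an affine function $\ell$ with nonnegative coefficients and a constant $E$ such that
$$0\le H(b,\zeta)-\beta(\ell(b)+\zeta)\le E. \tag{8}$$
In this case we define
$$z_H(b)=\min\{z\in\mathbb Z\mid H(b,-z)\le0\}.$$
This function is nondecreasing, and (8) gives $\ell(b)\le z_H(b)<\ell(b)+E/\beta+1$.

**Lemma 3.** *Suppose $H$ has $s$ roundings, depth $d$ and $\beta>0$. Let $R\ge2$ and $j\ge1$ be integers such that $z_H(b)<\ell(b)+R^j$ for all integral $b$. Then $z_H$ is given for integral $b$ by a Chvátal expression with at most $jR(s+1)+1$ roundings and depth at most $(j+1)(d+1)+1$.*

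*Proof.* For integer $z$, we have $z_H(b)\ge z$ if and only if $H(b,1-z)>0$. If $|z-z_H(b)|\le R^j$, then (8) bounds $|H(b,1-z)|$ independently of $b$. For such $z$ and sufficiently small $\epsilon$, the function
$$\chi(b,z)=\lceil\epsilon H(b,1-z)\rceil$$
is therefore 1 if $z_H(b)\ge z$, and 0 otherwise.

Put $w_i=R^{j-i}$. We compute $t_i=\lfloor z_H(b)/w_i\rfloor$ for $i=0,\dots,j$. The integer $t=\lceil\ell(b)/w_0\rceil-1$ satisfies $w_0t<z_H(b)<w_0(t+2)$, so
$$t_0=t+\chi(b,w_0t+w_0).$$
Each further digit is obtained by counting the tests that succeed:
$$t_i=t_{i-1}+\sum_{q=1}^{R-1}\Big(t_{i-1}+\chi(b,\ w_{i-1}t_{i-1}+qw_i)\Big).$$
Every value tested is within $R^j$ of $z_H(b)$. By Lemma 2, for small $\epsilon$ the formula for $t_0$ and each bracketed summand are Chvátal expressions in $b$ and the preceding estimate. Each has at most $s+1$ roundings and depth at most $d+1$. There are $1+j(R-1)\le jR$ of them, arranged in $j+1$ rounds, and $t_j=z_H(b)$. $\square$

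It remains to find a short list of tests like (7) for a general IP. We use three known facts.

(i) A system of linear inequalities in $n$ variables with no integer solution has a subsystem of at most $2^n$ inequalities with no integer solution [9].

(ii) There is a constant $\omega=\omega(n)$ with the following property. For every nonempty rational polyhedron in $\mathbb R^n$ with no integer point, some nonzero integer vector $w$ satisfies $\max wx-\min wx\le\omega$ over the polyhedron. This is the flatness theorem; see [11, Section 2].

(iii) For fixed $n$ and a bounded number of inequalities with $O(L)$-bit coefficients, the integer hull of a polyhedron has $O(L^{n-1})$ vertices [8], each with $O(L)$ bits [17, Section 17.1].

For the rest of this section, implied constants depend only on $n$.

**Lemma 4.** *Let $A$ be an integral $m\times n$ matrix with entries of at most $L$ bits. There is a family $\mathcal H$ of $(mL)^{O(1)}$ Chvátal expressions, each with $O(1)$ nodes and $O(L)$-bit coefficients, such that for $b\in\mathbb Z^m$, the system $Ax\ge b$ has an integer solution if and only if $H(b)\le0$ for all $H\in\mathcal H$.*

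*Proof.* By (i), we may take the union of the families for all subsystems with at most $2^n$ rows. So we suppose $m$ is bounded and use induction on $n$. When $n=0$, the expressions $b_1,\dots,b_m$ suffice. If $A$ has rank less than $n$, a unimodular change of variables with $O(L)$-bit entries produces a zero column, which we delete. We may therefore assume that $A$ has rank $n$. Let $P(b)=\{x\in\mathbb R^n\mid Ax\ge b\}$.

*Step 1.* Include the expression $ub$ for one $O(L)$-bit vector $u$ on each extreme ray of $\{u\ge0\mid uA=0\}$. By the Farkas lemma, one of these is positive exactly when $P(b)$ is empty.

*Step 2.* We list directions as in [11, Lemma 3.2]. For each ordered pair of nonsingular $n\times n$ row submatrices $A_I,A_J$, consider the cone
$$\{w\mid wA_I^{-1}\ge0,\ \ wA_J^{-1}\le0\}.$$
Its nonzero integer points are those that also satisfy $|\det A_I|\,wA_I^{-1}\mathbf 1\ge1$. List the vertices $w$ of their convex hull, each divided by the greatest common divisor of its entries. With $w$, record $u=wA_I^{-1}$ and $u'=-wA_J^{-1}$, padded with zeros. Then $u,u'\ge0$, $uA=w$ and $u'A=-w$, so that
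$$ub\le wx\le-u'b\qquad\text{for all } x\in P(b). \tag{9}$$
By (iii), there are $O(L^{n-1})$ triples $(w,u,u')$, each with $O(L)$ bits.

Suppose $P(b)$ is nonempty and has no integer point. Take a direction from (ii), and let $I,J$ be optimal bases for minimising and maximising it, with vertices $x_I,x_J$. Throughout the corresponding cone, the width of $P(b)$ is the nonnegative linear function $w(x_J-x_I)$. Its minimum over the nonzero integer points is attained at a vertex of their hull. Hence some listed triple satisfies
$$-u'b-ub\le\omega. \tag{10}$$

*Step 3.* For each triple, make a unimodular change of variables with $O(L)$-bit entries so that $t=wx$ is the first variable. The system becomes $A'x'\ge b-at$, where $A'$ has $n-1$ columns. Let $\mathcal H'$ be the family for $A'$. For $G\in\mathcal H'$, Lemma 2 writes
$$S_G(b,t)=t+\lceil\epsilon G(b-at)\rceil$$
as a Chvátal expression, and its proof allows an $\epsilon$ with $O(L)$ bits. In particular, $S_G$ is nondecreasing in the integer $t$. Put $N=\lfloor\omega\rfloor+1$. For every sequence $G_1,\dots,G_N$ in $\mathcal H'$, include the expression $H$ given by
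$$t_0=\lceil ub\rceil,\qquad t_i=S_{G_i}(b,t_{i-1}),\qquad H(b)=t_N+u'b.$$
Since $N$ is constant, the family has the stated size.

Suppose $x$ is an integer solution. Then $S_G(b,wx)\le wx$ for every $G\in\mathcal H'$. As $t_0\le wx$, monotonicity gives $t_i\le wx$ for all $i$. Thus $H(b)\le0$ by (9).

Conversely, suppose there is no integer solution. By Step 1 we may assume $P(b)$ is nonempty, and we choose a triple satisfying (10). For every integer $t$, some $G\in\mathcal H'$ has $G(b-at)>0$, and hence $S_G(b,t)\ge t+1$. Some sequence therefore gives $t_N\ge ub+N>-u'b$, so that $H(b)>0$. $\square$

**Theorem 2.** *Fix $n$, and suppose the entries of $A$ and $c$ in (1) have at most $L$ bits. For every $k\ge1$, the value function is given for all feasible integral $b$ by a maximum of Chvátal expressions, with depth at most $k$ and length $(mL)^{O(1)}2^{O(L/k)}$.*

*Proof.* Apply Lemma 4 to the system $Ax\ge b$, $-cx\ge\zeta$. For integer $z$, we have $v(b)\le z$ exactly when $H(b,-z)\le0$ for all $H\in\mathcal H$. The tests with $\beta=0$ are passed by every feasible $b$. So $v$ is the maximum of the functions $z_H$ with $\beta>0$, and it suffices to treat one of them. Because $H$ has $O(1)$ nodes and $O(L)$-bit coefficients, the number $W=E/\beta+2$ is at most $2^{O(L)}$. Let the constant $d$ bound the depth of $H$.

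If $k\ge2d+3$, use Lemma 3 with
$$j=\min\left\{\left\lfloor\frac{k-1}{d+1}\right\rfloor-1,\ \lceil\log W\rceil\right\},\qquad R=\lceil W^{1/j}\rceil.$$
The depth is at most $k$, and there are $O(jR)=O(L)\,2^{O(L/k)}$ roundings.

If $k<2d+3$, it is enough to achieve depth 1 and length $2^{O(L)}$. We ignore all but the $O(1)$ coordinates of $b$ that occur in $H$. Delete the roundings from all nodes, and let $D_0$ be a common denominator of the coefficients of the resulting affine functions. Adding multiples of $D_0$ to the variables changes every node by the same amount as its affine function.

Write $\ell(b)=\ell(0)+\lambda b$, and choose a multiple $D=2^{O(L)}$ of $D_0$ such that all entries of $D\lambda$ are multiples of $D_0$. For integral $\eta$ we then have $H(b+D\eta,\zeta-D\lambda\eta)=H(b,\zeta)$, and so $z_H(b+D\eta)=z_H(b)+D\lambda\eta$. It follows that
$$z_H(b)=\max_\rho\left\{z_H(\rho)+\sum_iD\lambda_i\left(\left\lceil\frac{b_i-\rho_i+1}{D}\right\rceil-1\right)\right\},$$
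where each $\rho_i$ ranges over $\{0,\dots,D-1\}$. Indeed, the term for $\rho$ is the value of $z_H$ at the point $\rho+D\lfloor(b-\rho)/D\rfloor\le b$, and this point is $b$ when $\rho\equiv b\pmod D$. There are $D^{O(1)}=2^{O(L)}$ terms. $\square$

Combining Theorem 2 with Corollary 1 settles the worst case.

**Corollary 2.** *For fixed $n\ge2$, depth $\lceil L/\log L\rceil$ allows scenario expressions of length polynomial in $m$ and $L$ for all value functions with $L$-bit data. No depth $o(L/\log L)$ allows this.*

## 6. Small Coefficients

One might suspect that these lower bounds disappear when the coefficients are small. In fact, the large numbers in (2) can be generated by equations with coefficients $0,\pm1$. Repeated doubling produces only numbers of order $2^{O(n)}$. To do better we use a theorem of Alon and Vu [1]: there are nonsingular $q\times q$ matrices with entries $0,1$ whose inverses have an entry of absolute value $q^{(1/2+o(1))q}$.

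**Theorem 3.** *For all large $n$ there is an IP with $n$ variables, $O(n)$ constraints and coefficients $0,\pm1$, in which one right-hand side is $b\ge0$ and the others are zero, such that for $1\le k\le n$:*

*(a) every monotone expression of depth at most $k$ for $v(b)$ has at least $n^{n/(5k)}-1$ roundings;*

*(b) some Chvátal expression of depth at most $k$ for $v(b)$ has $n^{O(n/k)}$ roundings.*

*The implied constants are absolute.*

*Proof.* Let $q=\lfloor n/2\rfloor-1$, and let $B$ be an Alon–Vu matrix of order $q$. Write its large inverse entry as $(B^{-1})_{ij}=\sigma\mu$, where $\sigma=\pm1$ and $\mu\ge n^{n/5}$. With $e_j$ denoting a unit vector, consider
$$B\xi=\sigma x_0e_j,\qquad B\xi'=\sigma\xi_ie_j. \tag{11}$$
The real solutions $(x_0,\xi,\xi')$ form a line, on which $\xi_i=\mu x_0$ and $\xi'_i=\mu\xi_i$. The solution with $x_0=(\det B)^2$ is integral. The integer solutions are therefore the integer multiples of one solution with $1\le x_0\le(\det B)^2$. Let $p$ and $T$ be its entries $\xi_i$ and $\xi_i'$. Then $\mu\le p\le n^{O(n)}$ and $T=\mu p$.

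Minimise $\xi_i+x_2$ subject to (11), $\xi'_i+x_2\ge b$ and $x_0,x_2\ge0$, with all variables integral. There are $2q+2$ variables, and we add an unused one if $n$ is odd. This problem is equivalent to (2).

(a) If an expression has $s$ roundings, Theorem 1(a) gives $(s+1)^k\ge\mu\ge n^{n/5}$.

(b) For $k\le4$, use (3). For $k\ge5$, apply Lemma 3 to (7). Here $s=d=1$ and $\ell(b)=pb/T$. Also $z_H(Ty+r)=py+\min\{r,p\}$ for every integer $y$, so that $z_H<\ell+p$. Take $j=\lfloor(k-3)/2\rfloor$ and $R=\lceil p^{1/j}\rceil$. The depth is at most $2j+3\le k$, and there are at most $2jR+1=n^{O(n/k)}$ roundings. $\square$

For these problems, an expression with at most $n^C-1$ roundings must have depth at least $n/(5C)$, while depth $n$ permits polynomially many. The linear depth in [18] therefore cannot be reduced to $o(n)$ without a superpolynomial cost.

## 7. Chvátal's Triangle

Theorem 1 requires a large discount $T/p$. We now take $T=2p=2^L$, for which it says almost nothing. With $z=px_1+x_2$, the main constraints of (2) become $z\ge px_1$ and $z\ge b-px_1$. When $b=p$, these and $z\le p$ define the thin triangle commonly used to show that Chvátal rank is unbounded [5, 17].

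Expression (3) has $2^{L-1}$ roundings in this case. We can do much better, because a short term can agree with $v$ on all demands whose digits are small in a suitable base. Translates of this set then cover the other demands. Part (b) of Lemma 1 shows that this is essentially the best possible.

**Theorem 4.** *Fix $k\ge1$ and let $T=2p=2^L$. As $L\to\infty$, the least length of a scenario expression of depth at most $k$ that equals (3) for all integers $b\ge0$ is $2^{\Theta(\sqrt{L\log L})}$. The upper bound is achieved with depth 1.*

*Proof. Lower bound.* Consider an expression of length $S$. For large $b$, only terms of slope $1/2$ can equal $v(b)$. Take $y$ large and put $I_0=\{Ty,\dots,Ty+p-1\}$. For a term $F$ of slope $1/2$, let $X$ be the set of points of $I_0$ at which $F=v$. These sets cover $I_0$, and we will show that each is small.

Give a chain of nodes of $F$ a weight equal to the product of the multipliers along it. Let $\kappa_g$ be the total weight of the chains from $g$ to the last node. The chains from $b$ to the last node have total weight $1/2$, and those that pass through $g$ have total weight $\kappa_g\pi(g)$. Since a chain contains at most $k$ roundings,
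$$\sum_{\text{roundings } g}\kappa_g\pi(g)\le k/2. \tag{12}$$

Let $Q$ be the least power of 2 with $Q\ge(k+1)LS^k$. Put $h=\lfloor(L-1)/\log Q\rfloor$ and $\delta_i=p/Q^i$ for $0\le i\le h$. We may assume $\log S\le\sqrt{L\log L}$, and then $h=\Omega(\sqrt{L/\log L})$.

At stage $i\ge1$, call a rounding $g$ *coarse* if $\pi(g)\le1/\delta_{i-1}$, *fine* if $\pi(g)>1/\delta_i$, and *active* otherwise. Let $a_i$ be the sum of $\kappa_g\pi(g)$ over the active roundings. A rounding is active at no more than one stage, so $\sum_ia_i\le k/2$.

Let $I\subset I_0$ be an interval with at most $\delta_{i-1}$ points. Lemma 1 partitions it into at most $S^k$ intervals $J$. A coarse rounding rises by less than 1 on $J$ and is therefore constant there. If $J$ meets $X$, let $J'$ be the smallest interval containing $X\cap J$.

A fine rounding $g=\lceil f\rceil$ satisfies $g[J']\le f[J']+1$. Use this to expand $F[J']$ backwards from the last node, stopping at $b$ and at roundings that are not fine. The coefficient of each node in the expansion is a sum over some of the chains that leave it. Hence
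$$F[J']\le\tfrac12|J'|+\sum_{g\text{ active}}\kappa_g\,g[J]+\sum_{g\text{ fine}}\kappa_g.$$
The last sum is at most $k\delta_i/2$ by (12). The left side equals $|J'|$, because both ends of $J'$ lie in $X$. Summing over $J$ and using Lemma 1(b), we obtain
$$\sum_J|J'|\le2a_i\delta_{i-1}+kS^k\delta_i.$$
Each $J'$ divides into at most $|J'|/\delta_i+1$ intervals of at most $\delta_i$ points. So $X\cap I$ is covered by at most
$$2a_iQ+(k+1)S^k\le Q(2a_i+1/h)$$
such intervals.

Starting with $I_0$ and applying this at each stage, we find that the number of points in $X$ is at most
$$\delta_hQ^h\prod_{i=1}^h(2a_i+1/h)\le p\left(\frac{k+1}{h}\right)^h,$$
by the inequality of the arithmetic and geometric means. Thus $S\ge(h/(k+1))^h$, and $\log S=\Omega(\sqrt{L\log L})$.

*Upper bound.* Now let $h=\lceil\sqrt{L/\log L}\,\rceil$. Write $T=Q_1\cdots Q_h$, where the $Q_j$ are powers of 2 whose exponents differ by at most one. Let $M$ be a power of 2 with $2h\le M<4h$. For large $L$, each $R_j=Q_j/M$ is a positive integer. Put $w_0=1$ and $w_j=Q_1\cdots Q_j$. An integer $x\in[0,T)$ has an expansion $x=\sum_jd_jw_{j-1}$ with digits $0\le d_j<Q_j$, and
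$$K_j(x):=\sum_{i=1}^{R_j}\left\lceil\frac{x-iw_{j-1}+1}{w_j}\right\rceil=R_j\left\lfloor\frac x{w_j}\right\rfloor+\min\{d_j,R_j\}.$$

Let $\lambda_j=\frac12(1-1/M)^{j-h-1}$ for $1\le j\le h+1$. Then $0<\lambda_j\le1$, $\lambda_{h+1}=\frac12$ and $\lambda_j/M=\lambda_j-\lambda_{j+1}$. Define a Chvátal expression of depth 1 by
$$\Phi(x)=(1-\lambda_1)x+\sum_{j=1}^h\lambda_jw_{j-1}K_j(x).$$
Since $w_{j-1}R_j=w_j/M$, the sums telescope. We get $\Phi(x+T)=\Phi(x)+p$ for all $x$, and
$$\Phi(x)=\sum_{j=1}^hw_{j-1}\big((1-\lambda_j)d_j+\lambda_j\min\{d_j,R_j\}\big)\qquad\text{for }0\le x<T.$$
In this range, therefore, $\Phi(x)\le x$, with equality when $d_j\le R_j$ for all $j$.

Put $w=w_{h-1}$. Let $\Gamma\subset[0,w)$ consist of the $M^{h-1}$ numbers $\sum_{j<h}e_jR_jw_{j-1}$ with integers $0\le e_j<M$. For each $a\in\{0,w,\dots,p-w\}$, form the scenario
$$G_a(b)=\max\left\{a+p\left\lceil\frac{b-a-w+1}{T}\right\rceil,\ \ \max_{\gamma\in\Gamma}\big\{a-w+\gamma+\Phi(b-a+w-\gamma)\big\}\right\}.$$
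Add one further scenario $G_*(b)=p\lceil(b+1)/T\rceil$. We claim that $v$ is the minimum of these functions. All of them, like $v$, increase by $p$ when $b$ increases by $T$. So we may suppose $0\le b<T$, where $v(b)=\min\{b,p\}$ and $G_*(b)=p$.

If $b<a$ or $b\ge a+w$, the first term of $G_a$ is $a$ or $a+p$ respectively, and so $G_a(b)\ge v(b)$. Suppose instead that $a\le b<a+w$. The first term is then $a\le b$. Every argument of $\Phi$ lies in $[0,2w)\subset[0,T)$, so the other terms are also at most $b$.

Choose $\gamma$ by rounding the $j$th digit of $b-a$ down to a multiple of $R_j$, for each $j<h$. The argument $b-a+w-\gamma$ has $d_j<R_j$ for $j<h$ and $d_h=1\le R_h$. The corresponding term equals $b$, and hence $G_a(b)=b=v(b)$. Since $G_*$ is exact for $b\ge p$, the claim follows.

There are at most $Q_h$ scenarios, each with at most $M^{h-1}+1$ terms of at most $\sum_jR_j$ roundings. The length is $2^{O(L/h+h\log h)}=2^{O(\sqrt{L\log L})}$. $\square$

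## 8. Economic Interpretation

A monotone expression can be read as a tariff. Quantities are valued at nonnegative prices and rounded up to whole lots, and the lots may be valued and rounded again. The slope of the expression is the average shadow price of [18].

Lemma 1 shows that this long-run price also constrains short-run behaviour. In (2), the average price is $p/T$, but a run of $p$ consecutive units costs 1 each. When $T>p^2$, the average price of the whole run is less than the cost of one of these units. Each unit must then be charged at a separate break in the tariff, and roundings create breaks no faster than the product $\prod_j(s_j+1)$ allows.

Approximate tariffs face nearly the same trade-off. Stop the recursion (5) after $j$ rounds, where $R_j>1$, and charge $pf_j/(R_j-1)$. By (6), this charge and $v(b)$ both lie between $py+w_jD_j$ and $py+w_jD_j+w_j-1$. The error is thus at most $w_j-1$. When $T>p^2$, Theorem 1(a) shows that any integer bound on the error of a tariff with the same numbers of roundings at each level is at least $(w_j-1)/2$.

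## 9. Conclusion

We determined the cost of bounded nesting in monotone expressions for IP value functions. In fixed dimension, the worst-case length at depth $k$ is $2^{\Theta(L/k)}$ up to polynomial factors. The lower bound allows any number of scenarios, and the upper bound needs only one. Exponential growth is therefore unavoidable for any method that, like projection, uses nonnegative multipliers and bounds the depth in terms of $n$ alone. With coefficients $0,\pm1$, depth proportional to $n$ can be necessary for polynomial length.

Two limitations remain. The constant in the exponent of Theorem 2 depends on $n$, and we have not found its best value. The nested constructions also rely on the reuse of subexpressions. Our lower bounds continue to hold when every occurrence is counted, but they may then be improvable.

## References

[1] Alon, N., and V. H. Vu, Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs, *Journal of Combinatorial Theory, Series A* **79** (1997) 133–160.

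[2] Anh-Nguyen, T., J. Huchette, and A. J. Schaefer, Representing integer program value functions with neural networks, preprint, Optimization Online (2024).

[3] Basu, A., K. Martin, C. T. Ryan, and G. Wang, Mixed-integer linear representability, disjunctions, and Chvátal functions: modeling implications, *Mathematics of Operations Research* **44** (2019) 1264–1285.

[4] Blair, C. E., and R. G. Jeroslow, The value function of an integer program, *Mathematical Programming* **23** (1982) 237–273.

[5] Chvátal, V., Edmonds polytopes and a hierarchy of combinatorial problems, *Discrete Mathematics* **4** (1973) 305–337.

[6] Cook, W., C. R. Coullard, and G. Turán, On the complexity of cutting-plane proofs, *Discrete Applied Mathematics* **18** (1987) 25–38.

[7] Cook, W., A. M. H. Gerards, A. Schrijver, and É. Tardos, Sensitivity theorems in integer linear programming, *Mathematical Programming* **34** (1986) 251–264.

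[8] Cook, W., M. Hartmann, R. Kannan, and C. McDiarmid, On integer points in polyhedra, *Combinatorica* **12** (1992) 27–37.

[9] Doignon, J.-P., Convexity in cristallographical lattices, *Journal of Geometry* **3** (1973) 71–85.

[10] Eisenbrand, F., and T. Rothvoss, A parameterized linear formulation of the integer hull, arXiv:2501.02347 (2025).

[11] Eisenbrand, F., and G. Shmonin, Parametric integer programming in fixed dimension, *Mathematics of Operations Research* **33** (2008) 839–850. Numbering follows arXiv:0801.4336.

[12] Kannan, R., Lattice translates of a polytope and the Frobenius problem, *Combinatorica* **12** (1992) 161–177.

[13] Kong, I., J. Chen, S. Langer, and J. Schmidt-Hieber, On the expressivity of deep Heaviside networks, arXiv:2505.00110 (2025).

[14] Ligthart, K., Value functions of separable convex integer programs are periodically convex, arXiv:2606.30330 (2026).

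[15] Pudlák, P., Lower bounds for resolution and cutting plane proofs and monotone computations, *Journal of Symbolic Logic* **62** (1997) 981–998.

[16] Rhodes, F., and H. P. Williams, Discrete subadditive functions as Gomory functions, *Mathematical Proceedings of the Cambridge Philosophical Society* **117** (1995) 559–574.

[17] Schrijver, A., *Theory of Linear and Integer Programming*, Wiley, Chichester (1986).

[18] Williams, H. P., and J. N. Hooker, Integer programming as projection, *Discrete Optimization* **22** (2016) 291–311.
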